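# OPTIMAL-SIZE FORMULAS FOR SMOOTH COMPOSITIONS: QUANTUM NEURAL APPROXIMATION WITHOUT FAN-OUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A composition of $s$-smooth functions of $k$ variables can be approximated to error $\epsilon$ at cost $\epsilon^{-k/s}$ per component, provided intermediate values can be reused. Quantum spectral formula networks (QSFN) cannot reuse them, and compiling a depth-$L$ composition one component at a time can raise the exponent to $kL/s$. We prove that this loss is avoidable. For fixed $k\ge2$ and $s>1$, every depth-$L$ composition of uniformly $s$-smooth bounded functions, with arbitrary sharing, has a QSFN approximation of size $C^L\epsilon^{-k/s}$. Its normalization exceeds the supremum norm of the target by at most any prescribed constant. The same approximant is an arithmetic expression of length $C^L\epsilon^{-k/s}$ in the inputs and the constant $1/2$. At fixed depth, this is the exact worst-case order for such expressions. It is optimal up to one logarithm for QSFN with arbitrary real parameters, bounded arity, and normalization at most $1/\epsilon$. Mixed arities and smoothness orders $s\ge1$ are covered, with an arbitrarily small loss in the exponent when Lipschitz or univariate components dominate. The proof replaces the single expectation exposed by a node with a family of phase tests, one group for each binary scale.

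## 1 INTRODUCTION

Compositional structure is a standard explanation for efficient approximation in high dimension. If a target is assembled from $s$-smooth functions of $k$ variables, its approximation exponent is $k/s$, whatever the ambient dimension $d$ (Mhaskar & Poggio, 2016; Schmidt-Hieber, 2020). The usual proof computes each intermediate value once and sends it to polynomially many units in the next component.

Quantum spectral formula networks were introduced to bring compositional structure into quantum approximation (Anonymous, 2027). A QSFN stores a value as the expectation of one qubit and combines independent qubits through multiaffine rules. That work proves a rate for sums of products of analytic univariate factors. It also identifies an obstacle to reuse: noncommuting states cannot be broadcast (Barnum et al., 1996), so shared values must be recomputed, re-estimated, or carried by a stronger interface. The obstacle arises even when the target is a tree, because a nonlinear component needs many copies of each child. These multiplicities multiply along the hierarchy and give the exponent $kL/s$. Ignoring the hierarchy gives $d/s$. Does the compositional rate survive in a model with no fan-out?

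We show that it does. In our construction a node with value $u$ supplies bounded-error tests of the phases $2^iu \bmod 8$, for $i=0,1,2,\dots$. Coarse tests are cheap and fine tests are expensive. To test a smooth function of $u$ at a given scale, one needs many copies of the coarse tests but few copies of the fine ones. We prove that the weighted total grows by only a constant factor at each level. The accuracy exponent is therefore paid once for the whole hierarchy.

### 1.1 Related Work

Rates for hierarchical targets are developed by Mhaskar & Poggio (2016), Schmidt-Hieber (2020), and Kohler & Langer (2021). Recent extensions include Nagler & Langer (2026) and Yang & Fan (2026). These networks have fan-out. Tree tensor networks also approximate compositional functions, using bonds whose dimension grows with the accuracy (Bachmayr et al., 2021). In our formulas each edge carries one scalar and is used once.

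Quantum approximation bounds for global smoothness classes appear in Yu et al. (2024) and Tang et al. (2026). Modular signal processing and QKAN compose quantum subroutines through repeated calls (Rossi et al., 2025; Ivashkov et al., 2026). The closest classical line of work compares the circuit and formula complexity of smoothness classes with their metric entropy (Kolmogorov & Tikhomirov, 1959; Ofman, 1963; Gashkov, 1994). We know of no earlier formula bound for general smooth compositions whose accuracy exponent is independent of both depth and dimension.

Several ingredients are established ideas:

- Recovering a number from its dyadic phases follows Kitaev (1995), and redundant digits come from online arithmetic (Trivedi & Ercegovac, 1977).
- We build tests by covering pairs of sets, following Karchmer & Wigderson (1990), and amplify them by recursive majority (von Neumann, 1956).
- The readout telescopes as in multilevel Monte Carlo (Giles, 2008), and grid boundaries are avoided by shifts as in Lu et al. (2021).

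The new step is the weighted composition bound of Theorem 1.

### 1.2 Contributions

Our results concern bounded components of bounded arity and Hölder smoothness at least one.

- We introduce a multiscale phase interface that each such component preserves at constant overhead, uniformly over all scales (Theorem 1).
- For $k\ge2$ and $s>1$, we attain size $C^L\epsilon^{-k/s}$ with no logarithmic factor and nearly minimal normalization (Theorem 2). Hierarchies of depth $O(\log d)$ therefore have formulas of size $d^{O(1)}\epsilon^{-k/s}$.
- We show that the exponent is optimal and that gate-by-gate compilation can multiply it by $L$ (Theorem 3).

## 2 Compositional Approximation Tasks

**Targets.** For $s\ge1$, put $q=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the maximum of the supremum norms of the partial derivatives of order at most $q$ and the $(s-q)$-Hölder seminorms of those of order $q$. Distances between vectors use the maximum norm.

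Fix $B\ge1$ and a finite set $\mathcal P$ of *types* $(k,s)$, where $k\ge1$ is an integer and $s\ge1$. A *gate* of type $(k,s)$ is a function $g:\mathbb R^k\to[-1,1]$ with $\|g\|_{C^s}\le B$. For $L\ge1$, the class $\mathcal H_L$ consists of the functions computed from $x_1,\dots,x_d$ by a directed acyclic graph of gates of depth at most $L$. Fan-out in this graph is unrestricted. Errors and the norm $\|f\|_\infty$ are taken on $X=[-1,1]^d$.

An exponent $\alpha$ is *admissible* if

$$\alpha\ge k/s\quad\text{for all }(k,s)\in\mathcal P,\qquad\text{with strict inequality when }k=1\text{ or }s=1. \tag{1}$$

If every type has $k\ge2$ and $s>1$, then $\max k/s$ is admissible.

**Quantum formulas.** We use the model of Anonymous (2027). A QSFN is a tree. Its normalized leaves are univariate polynomials bounded by one on $[-1,1]$. Its internal rules are multiaffine maps from a cube $[-1,1]^r$ to $[-1,1]$. The output is $F=\Lambda z_{\rm root}$, where $\Lambda$ is the scale, or normalization. Products multiply scales, and signed sums add scales with the absolute values of their weights.

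The size $S(F)$ charges $p+1$ for a leaf of degree $p$ and one for an internal node. We write $Q(F)$ for the sum of the leaf degrees. For bounded arity, Theorem 2 of that paper compiles $F$ exactly with $O(S(F))$ signal queries, aggregation gates, and qubits.

**Arithmetic expressions.** An *expression* is a tree with operations $+,-,\times$ and leaves in $\{x_1,\dots,x_d,1/2\}$. Its *length* is its number of nodes.

## 3 Formulas with a Multiscale Phase Interface

### 3.1 Tests and phases

Define the selector

$$\operatorname{Sel}(\varphi;G,H)=\varphi G+(1-\varphi)H. \tag{2}$$

A *test* is built by selectors from univariate expressions that map $[-1,1]$ into $[0,1]$. We read its value as an acceptance probability. Its *cost* is its length as an expression, so the selector in Equation 2 pays twice for $\varphi$ and once each for $G$ and $H$. When $\varphi$ is stored as the signed expectation $2\varphi-1$, the selector is a bounded multiaffine rule of arity three. Thus every test is a QSFN. Applied to formulas $G,H$ of scale at most $\Lambda$, a selector gives a formula of scale $\Lambda$.

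A test *separates* $U\subseteq X$ from $V\subseteq X$ if it is at least $2/3$ on $U$ and at most $1/3$ on $V$. Nothing is required at other points.

Write $|t|_8=\operatorname{dist}(t,8\mathbb Z)$. For $Y\subseteq X$ and $y:Y\to\mathbb R$, let $R_\gamma(y;Y)$ be the least cost that suffices to separate every pair $U,V\subseteq Y$ satisfying

$$|y(x)-y(x')|_8\ge\gamma\qquad\text{for all }x\in U,\ x'\in V.$$

We omit $Y$ when it is clear.

Fix an admissible $\alpha$, and let $s_0$ be the least smoothness in $\mathcal P$. Equation 1 gives $\alpha s_0>1$. Choose $b\in(1,\alpha s_0)$ and $0<a\le\min\{1,\alpha\}$ with $b+a(s_0-1)\le\alpha s_0$. For an integer $n\ge0$, set

$$w(i)=2^{\alpha i}+2^{\min\{bi,\ bn+a(i-n)\}}. \tag{3}$$

The first term pays for the information in the gates. The second pays for reading the inputs down to resolution $2^{-n}$.

A function $u:Y\to[-1,1]$ has *price* $K\ge1$ on $Y$ if

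$$R_1(2^iu;Y)\le K\,w(i)\qquad\text{for every integer } i\ge0. \tag{4}$$

This is the interface passed from a node to its parents.

### 3.2 Composition at constant overhead

**Theorem 1 (Phase composition).** *There is a constant $C_0$, depending only on $\mathcal P,B,\alpha,a,b$, with the following property for every $n$ and every $Y\subseteq X$. If $u_1,\dots,u_k$ have price $K$ on $Y$ and $g$ is a gate of type $(k,s)\in\mathcal P$, then $g(u_1,\dots,u_k)$ has price $C_0K$ on $Y$.*

Appendix C gives the proof. For $s>1$, it expands $2^jg(u)$ into products of digits and local Taylor coefficients, and assigns each term a rank. Only polynomially many terms have rank at most $\rho$, uniformly in $j$. A term of rank $\rho$ is either negligible or can be tested at cost $2^{-a\rho}Kw(j)$, up to a polynomial in $\rho$. The terms can be added using $2^{O(\log^2(\rho+2))}$ copies of each, so the total cost is a convergent series.

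### 3.3 Approximation and normalization

**Theorem 2 (Compositional rate without fan-out).** *Let $\alpha$ be admissible and $0<\delta<1$. There is $C=C(\mathcal P,B,\alpha,\delta)$ such that every $f\in\mathcal H_L$ and $0<\epsilon\le1/2$ admit a polynomial $F$ with $\|f-F\|_\infty\le\epsilon$ and both of the following representations:*

1. *a QSFN of arity at most three with*
$$S(F)\le C^L\epsilon^{-\alpha},\qquad \Lambda\le\|f\|_\infty+\delta;$$
2. *an expression of length at most $C^L\epsilon^{-\alpha}$.*

*In particular, unit normalization is available when $\|f\|_\infty\le1-\delta$.*

The size bound includes all leaf degrees, so it also bounds the signal queries. Appendix D proves the theorem by iterating Theorem 1 on a grid, converting the final phase tests into an expectation, and interpolating between grid points.

### 3.4 Resource Lower Bounds

A *gate-by-gate compilation at accuracy $\epsilon$* approximates each gate within $\epsilon$ on its cube by a QSFN. It then feeds that QSFN with independent copies of the child formulas. Since rules are affine in each input, a leaf of degree $p$ consumes at least $p$ copies of the corresponding child.

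**Theorem 3 (Optimality).** *Let $(k,s)\in\mathcal P$, $d\ge k$, and $r\ge2$. There is $c>0$ such that for every sufficiently small $\epsilon$ the following hold.*

1. *Some $f\in\mathcal H_1$ requires expression length at least $c\epsilon^{-k/s}$ for error $\epsilon$.*
2. *For some gate $g$ of type $(k,s)$, every QSFN of arity at most $r$, scale at most $1/\epsilon$, and error at most $\epsilon$ satisfies*
$$S(F)\ge Q(F)\ge c\epsilon^{-k/s}/\log(1/\epsilon).$$
3. *Place this gate at every node of the complete $k$-ary tree of depth $L$. Every gate-by-gate compilation at accuracy $\epsilon$ by such formulas has*
$$Q(F)\ge\big(c\epsilon^{-k/s}/\log(1/\epsilon)\big)^L.$$

Appendix E gives the proof. For a single type with $k\ge2$ and $s>1$, the worst-case expression length is therefore $\Theta(\epsilon^{-k/s})$ at every fixed depth.

Exponential dependence on $L$ is also necessary when $B$ is large enough for $\cos(\pi u_1)$ to be a gate. Its $L$-fold iterate alternates between $-1$ and $1$ at $2^L+1$ points. Every polynomial within $1/2$ of it has degree at least $2^L$.

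## 4 CONCLUSIONS

For gates with $k\ge2$ and $s>1$, formulas attain the compositional exponent $k/s$ at every depth, even when the target graph has shared nodes. The inability to broadcast an expectation-valued output costs at most a factor $C^L$ beyond that rate. This contrasts with Boolean composition, where formula sizes are conjectured to multiply (Karchmer et al., 1995). Smoothness makes the difference by limiting how often an expensive digit is needed.

The result concerns representation of a known target. The constant $C$ is large, and we give no learning algorithm. Smoothness below one, the endpoint exponents excluded by Equation 1, and the logarithmic gap for real-parameter QSFN remain open here.

## A Conventions and Proof Roadmap

Logarithms have base two. Constants $C$ may change between lines. They depend only on $\mathcal P,B,\alpha,a,b$, and also on $\delta$ in Appendix D and on the arity bound in Appendix E. They never depend on $n,j,K,Y,d,L$, or $\epsilon$.

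Equation 3 gives

$$2^a\le \frac{w(i+1)}{w(i)}\le C,\qquad w(i)\ge2^{b\min\{i,n\}},\qquad w(\lceil s_0n\rceil)\le C2^{\alpha s_0n}. \tag{5}$$

For every $(k,s)\in\mathcal P$ and $m\ge0$, we also have

$$\sum_{i=0}^m2^{k(m-i)}\big(1+\min\{i,m-i\}\big)w(i)\le C\,w(\lceil sm\rceil). \tag{6}$$

To see this, use $w(i)\le2^{\alpha i}+2^{bi}$. For $c\in\{\alpha,b\}$, the contribution of $2^{ci}$ is $O(2^{\max\{k,c\}m})$ if $c\ne k$, and at most $(m+1)^22^{km}$ if $c=k$. Each of $k,\alpha,b$ is at most $\alpha s$. If $c=k$, then $k<\alpha s$: either $k=b<\alpha s_0$, or $k=\alpha$ and Equation 1 forces $s>1$. Both contributions are thus $O(2^{\alpha sm})$, which proves Equation 6.

Appendix B gives the rules for combining tests. Appendix C derives Theorem 1 from these rules. Appendix D supplies the leaves and the real-valued readout.

## B Rules for Combining Tests

The constants $0$ and $1$ are tests, so a pair with an empty member is separated at cost $O(1)$. The tests $\operatorname{Sel}(\varphi;\varphi',0)$ and $\operatorname{Sel}(\varphi;1,\varphi')$ are the AND and OR of independent trials. Chaining them gives the AND or OR of any list of tests at a constant times the total cost.

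**Lemma 4 (Amplification and covering).**

1. *The error of a separating test can be reduced from $1/3$ to $\eta\le1/3$ at a cost factor $C\log^C(1/\eta)$.*
2. *Suppose $U=\bigcup_{p=1}^MU_p$ and, for each $p$, $V=\bigcup_{p'=1}^MV_{pp'}$. If each pair $U_p,V_{pp'}$ can be separated at cost $c$, then $U,V$ can be separated at cost $CM^3c$.*

*Proof.* The majority test $3\varphi^2-2\varphi^3=\operatorname{Sel}(\varphi;2\varphi-\varphi^2,\varphi^2)$ costs a constant times as much as $\varphi$. Iterating it $\log\log(1/\eta)+O(1)$ times proves part 1.

For part 2, reduce each error to $1/(3M)$ and take the OR over $p$ of the AND over $p'$. On $U_p$, the $p$th AND accepts with probability at least $2/3$. On $V$, each AND accepts with probability at most $1/(3M)$. ∎

**Lemma 5 (Addition).** *For $\gamma>0$ and $0<\theta\le1$,*

$$R_{\gamma+2\theta}(y+y')\le C\theta^{-6}\big(R_\gamma(y)+R_\theta(y')\big). \tag{7}$$

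*For a nonempty sum of at most $2^\ell$ functions,*

$$R_\theta\Big(\sum_py_p\Big)\le(C3^\ell/\theta)^{6\ell}\max_pR_{\theta/3^\ell}(y_p). \tag{8}$$

*Proof.* Divide $\mathbb R/8\mathbb Z$ into $O(1/\theta)$ arcs of length at most $\theta/4$. Partition $U$ and $V$ according to the arcs containing $y$ and $y'$, giving $O(\theta^{-2})$ pieces each.

Choose one point from each of two nonempty pieces. Their $y$ values differ by at least $\gamma+\theta/2$ modulo 8, or their $y'$ values differ by at least $3\theta/2$. Changing the two points within their pieces changes these distances by at most $\theta/2$. The pieces can therefore be separated at cost $R_\gamma(y)$ or $R_\theta(y')$. Lemma 4 gives Equation 7. Applying it with $\gamma=\theta$ along a balanced binary tree gives Equation 8. ∎

**Lemma 6 (Refinement).** *If $u$ has price $K$ and $0<\gamma\le1$, then $R_\gamma(2^iu)\le C\gamma^{-C}Kw(i)$.*

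*Proof.* Partition $U$ and $V$ according to arcs of length at most $\gamma/8$ for $2^iu$. For two nonempty pieces, choose representatives and let $\Delta\in[\gamma,4]$ be their phase distance. There is an integer $p\ge0$ with $2\le2^p\Delta\le4$, and then $2^p\le4/\gamma$.

At scale $i+p$ the representatives have distance at least $2$. Any other two points of these pieces have distance at least $2-2^p\gamma/4\ge1$. The pieces are separated at cost $Kw(i+p)\le C\gamma^{-C}Kw(i)$. Apply Lemma 4. ∎

**Lemma 7 (Lookup).** *Let $(k,s)\in\mathcal P$, and let each coordinate of $u=(u_1,\dots,u_k)$ have price $K$ on $Y$. Let $m\ge0$ be an integer. If $U,V\subseteq Y$ satisfy $|u(x)-u(x')|\ge2^{-m}$ for all $x\in U$ and $x'\in V$, they can be separated at cost $CKw(\lceil sm\rceil)$.*

*Proof.* Put $m'=m+1$. For $\mathbf r\in\{0,\dots,7\}^k$, let $U_{\mathbf r}$ consist of the points of $U$ with $|2^{m'}u_t-r_t|_8\le1/2$ for all $t$. These sets cover $U$.

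Fix $\mathbf r$. For each $t$, the points of $V$ with $|2^{m'}u_t-r_t|_8\ge3/2$ are separated from $U_{\mathbf r}$ at cost $Kw(m')$. Let $V_{\mathbf r}$ be the rest of $V$. By Lemma 4, it remains to separate $U_{\mathbf r}$ from $V_{\mathbf r}$.

Each point of these two sets has a unique integer vector $N\equiv\mathbf r\pmod8$ with $|N-2^{m'}u|<3/2$. No vector occurs on both sets, since that would give $|u(x)-u(x')|<2\cdot2^{-m'}=2^{-m}$.

We find $N$ by a binary decision tree. Process $i=m'-1,\dots,0$, and at each level process every coordinate $t$. Knowledge of $2^{i+1-m'}N_t \bmod 8$ leaves two candidates, $c$ and $c+4$, for $2^{i-m'}N_t\bmod 8$. The phase $2^iu_t$ is within $3/4$ of the correct candidate. A test of cost $Kw(i)$ therefore decides between them. After level zero we know $N$, because $|2^{-m'}N_t|<2$. Accept precisely when this vector occurs on $U_{\mathbf r}$.

Reduce the error of each question at level $i$ to

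$$\frac1{20k(1+\min\{i,m'-i\})^2}.$$

The errors along the correct path sum to less than $1/3$. The amplification factor is $O(1+\min\{i,m'-i\})$. The tree has $O(2^{k(m'-i)})$ questions at level $i$ and $2^{km'}$ constant leaves. Implement it by selectors. Equations 6 and 5 bound its cost by $CKw(\lceil sm\rceil)$. ∎

## C Proof of the Composition Theorem

Fix $j\ge0$. We must show that $R_1(2^jg(u);Y)\le CKw(j)$.

If $s=1$, a phase difference of at least one forces $|u(x)-u(x')|\ge2^{-j}/B$. Lemma 7 with $m=j+\lceil\log B\rceil$ proves the claim. From now on assume $s>1$, and put $q=\lceil s\rceil-1$.

### C.1 Digit expansion

For arbitrary offsets $\sigma_i\in[0,1)$, define integer vectors

$$N_i=\lfloor2^iu+\sigma_i\rfloor,\qquad D_i=N_i-2N_{i-1}\quad(i\ge1),$$

coordinatewise. Then $|N_i-2^iu|\le1$ and $|D_i|\le3$. The residues of $N_i$ and $N_{i-1}$ modulo 8 determine $D_i$. With $v_m=2^{-m}N_m$,

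$$u-v_m=\sum_{i>m}2^{-i}D_i. \tag{9}$$

Let $\pi_m$ be the degree-$q$ Taylor polynomial of $g$ at $v_m$, and set $\pi_{-1}=0$. Taylor's theorem gives $|\pi_m-\pi_{m-1}|\le C2^{-sm}$ on the cube of radius $2^{-m}$ about $v_m$. For $m=0$, this follows directly from $\|g\|_{C^s}\le B$. Equivalence of norms on polynomials of degree $q$ yields

$$(\pi_m-\pi_{m-1})(z)=\sum_{|\beta|\le q}c_{m,\beta}(z-v_m)^\beta,\qquad |c_{m,\beta}|\le C2^{-(s-|\beta|)m}.$$

These coefficients depend only on $N_m$ and, when $m\ge1$, on $D_m$.

Since $\pi_m(u)\to g(u)$, substituting Equation 9 gives an absolutely convergent expansion

$$2^jg(u)=\sum_\tau y_\tau,\qquad y_\tau=2^jc_{m,\beta}\prod_{l=1}^p2^{-i_l}(D_{i_l})_{t_l}. \tag{10}$$

Here $\tau=(m,\beta,i_1,\dots,i_p)$, with $p=|\beta|\le q$ and each $i_l>m$. The list $t_1,\dots,t_p$ contains each coordinate $t$ exactly $\beta_t$ times. Put

$$e(\tau)=sm+\sum_l(i_l-m),\qquad i^*(\tau)=\max\{m,i_1,\dots,i_p\}.$$

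For every choice of offsets,

$$|y_\tau|\le C2^{j-e(\tau)},\qquad e(\tau)\ge\max\{i^*(\tau),sm\}. \tag{11}$$

The *levels of $\tau$* are the nonnegative integers among $m-1,m,i_l-1,i_l$. Only the offsets at these levels affect $y_\tau$.

### C.2 Ranks

Define

$$\lambda(\tau)=j-\max\{i^*(\tau),sm\},\qquad \rho(\tau)=\max\{0,\lambda(\tau),e(\tau)-j\}.$$

We call $\rho(\tau)$ the rank. It does not depend on $x$ or on the offsets. Uniformly in $j$, for $T\ge0$,

$$\#\{\tau:\rho(\tau)\le T\}\le(T+2)^C. \tag{12}$$

Indeed, such a term has $e\le j+T$ and falls into one of two cases.

- If $sm\ge j-T$, there are at most $2T+1$ choices of $m$, and $\sum_l(i_l-m)\le2T$.
- If $i^*\ge j-T$, there are at most $2T+1$ choices of $i^*$, and $e-i^*\le2T$. The difference $e-i^*$ equals $(s-1)m$ plus the sum of the $i_l-m$ with one maximal index omitted. For $p=0$ it equals $(s-1)m$. Since $s>1$, all the remaining indices are $O(T)$.

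Both cases give polynomially many terms.

Keep $\tau$ if $e(\tau)-j\le\rho(\tau)/2+\rho_0$, where $\rho_0$ is a constant. By Equations 11 and 12, a large enough $\rho_0$ ensures

$$\sum_{\tau\text{ discarded}}|y_\tau|\le C2^{-\rho_0}\sum_\tau2^{-\rho(\tau)/2}\le\tfrac18 \tag{13}$$

for all inputs and offsets.

Every kept term satisfies $\lambda\ge\rho-4\rho_0$. If $\rho>2\rho_0$, then $e-j<\rho$, so $\lambda=\rho$. Otherwise $\lambda\ge j-e\ge-\rho\ge\rho-4\rho_0$.

Let $\mathcal B_r$ contain the kept terms with $2^r\le\rho+1<2^{r+1}$. Equation 12 gives $|\mathcal B_r|\le2^{C(r+1)}$. For $\tau\in\mathcal B_r$ we have $\max\{i^*,sm\}\le j-2^r+C$, and hence by Equation 5,

$$w(i^*)+w(\lceil sm\rceil)\le C2^{-a2^r}w(j). \tag{14}$$

Finally, $\lambda\le j$ implies that all blocks with $r\ge r_*$ are empty, for some $r_*\le\log(j+2)+C$.

### C.3 Testing one term

The *margin* of a pair $(t,i)$ at $x$ is $\operatorname{dist}(2^iu_t(x)+\sigma_i,\mathbb Z)$. Suppose all margins at the levels of $\tau$ are at least $\kappa\in(0,1/2]$ on $Y'\subseteq Y$. We claim that, for every $\gamma>0$,

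$$R_\gamma(y_\tau;Y')\le C\kappa^{-C}K\big(w(i^*)+w(\lceil sm\rceil)\big). \tag{15}$$

Partition $U$ and $V$ by the residues modulo 8 of all $N_i$ at the levels of $\tau$. There are $O(1)$ pieces. Consider one piece of each set.

If their residues differ at $(t,i)$, the phases $2^iu_t$ differ by at least $2\kappa$ throughout the two pieces. Lemma 6 applies.

If all residues agree, then all digits appearing in $y_\tau$ agree, as does $D_m$ when $m\ge1$. Since $y_\tau(x)\ne y_\tau(x')$, we must have $N_m(x)\ne N_m(x')$. These vectors are congruent modulo 8, so $|u(x)-u(x')|\ge6\cdot2^{-m}$. Lemma 7 applies.

Lemma 4 combines the pieces and proves Equation 15.

### C.4 Choosing offsets and adding the terms

Digits are discontinuous, so fixed offsets cannot give positive margins everywhere. We choose the offsets inside the test, one block at a time.

At stage $r$, a level is *new* if it occurs in $\mathcal B_r$ and in no earlier block. Choose increasing integers $M_r\le2^{C(r+1)}$, each larger than the number of pairs $(t,i)$ with $i$ new at stage $r$. Put $\kappa_r=1/(4M_r)$. All new levels will receive a common offset from $\{0,1/M_r,\dots,(M_r-1)/M_r\}$.

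Given the choices before stage $r$, let $Y_r\subseteq Y$ be the set on which the levels assigned at each stage $r'<r$ have all margins at least $\kappa_{r'}$. Define

$$G_r=2^jg(u)-\sum_{r'<r}\sum_{\tau\in\mathcal B_{r'}}y_\tau,\qquad \gamma_r=\tfrac12+2^{-r-1}.$$

The function $G_r$ depends only on offsets that have already been chosen. Let $E_r$ be the maximum of $R_{\gamma_r}(G_r;Y_r)$ over those choices. Our goal is to bound $E_0$. Equation 13, with unassigned offsets set to zero, gives $|G_{r_*}|\le1/8$. No two nonempty sets then need separation, so $E_{r_*}=O(1)$.

If $\mathcal B_r$ is empty, then $E_r\le E_{r+1}$. Otherwise, take $U,V\subseteq Y_r$ whose $G_r$ phases differ by at least $\gamma_r$.

At a given point, each new pair has margin below $2\kappa_r$ for at most one offset. Some offset therefore gives every new pair margin at least $2\kappa_r$. Let $U_\sigma$ be the part of $U$ on which $\sigma$ has this property. The sets $U_\sigma$ cover $U$.

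Fix $\sigma$, which determines $Y_{r+1}\supseteq U_\sigma$. Cover $V$ by $V\cap Y_{r+1}$ and, for each new pair $(t,i)$, the part of $V$ where its margin is below $\kappa_r$.

A part of the second kind differs from $U_\sigma$ by at least $\kappa_r$ in the phase $2^iu_t$. By Lemma 6 and Equation 14, it can be separated from $U_\sigma$ at cost

$$2^{C(r+1)}2^{-a2^r}Kw(j).$$

On $Y_{r+1}$, use $G_r=G_{r+1}+\sum_{\mathcal B_r}y_\tau$ and $\gamma_r=\gamma_{r+1}+2\theta$, where $\theta=2^{-r-3}$. All margins needed by the terms of $\mathcal B_r$ are at least $\kappa_r$. Equations 8, 14, and 15 give

$$R_\theta\Big(\sum_{\tau\in\mathcal B_r}y_\tau;Y_{r+1}\Big)\le2^{C(r+1)^2}2^{-a2^r}Kw(j).$$

Apply Equation 7, and then combine the covering pieces by Lemma 4. This yields

$$E_r\le2^{C(r+1)}\Big(E_{r+1}+2^{C(r+1)^2}2^{-a2^r}Kw(j)\Big).$$

Unrolling the recurrence,

$$E_0\le Kw(j)\sum_{r\ge0}2^{C(r+1)^2-a2^r}+2^{C(r_*+1)^2}.$$

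The series converges. The last term is $2^{O(\log^2(j+2))}\le C2^{aj}\le Cw(j)$. Thus $E_0\le C_0Kw(j)$, proving Theorem 1. ∎

## D Proof of the Approximation Theorem

### D.1 Polynomial leaves

**Lemma 8.** *Let $\psi:[-1,1]\to[0,1]$ be measurable and $0<\gamma,\eta\le1/2$. There is an expression $p:[-1,1]\to[0,1]$ of length*

$$O\big(\gamma^{-1}\log(1/\eta)\log(1/(\gamma\eta))\big)$$

*such that, for every $x$,*

$$\inf_{|x'-x|\le\gamma}\psi(x')-\eta\ \le\ p(x)\ \le\ \sup_{|x'-x|\le\gamma}\psi(x')+\eta.$$

*Proof.* Put $M=\lceil10/\gamma\rceil$. Let $\xi\in[-\pi,\pi]$ have density proportional to

$$\left(\frac{\sin(M\xi/2)}{M\sin(\xi/2)}\right)^{2\ell}.$$

The ratio is at least $2/\pi$ for $|\xi|\le\pi/M$, and its modulus is at most $\pi/(M|\xi|)$. Hence

$$\Pr(|\xi|>\gamma)\le\frac{M\gamma}{\pi}\Big(\frac{\pi^2}{2M\gamma}\Big)^{2\ell}\le4^{1-\ell}.$$

Choose $\ell=O(\log(1/\eta))$ so that this is at most $\eta/4$.

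The identity $p_0(\cos\vartheta)=\mathbb E\,\psi(\cos(\vartheta+\xi))$ defines a polynomial of degree at most $D=\ell M$ with values in $[0,1]$. It satisfies the required bounds with $\eta/4$ in place of $\eta$. Set $p_1=\eta/4+(1-\eta/2)p_0$. It suffices to approximate $p_1$ within $\eta/4$ by a short expression.

The Chebyshev coefficients of $p_1$ have modulus at most two. By the identity $T_{2^l+i}=2T_{2^l}T_i-T_{2^l-i}$, a polynomial of degree below $2^{l+1}$ can be written as $q_0+T_{2^l}q_1$, with both degrees below $2^l$. The $\ell_1$ norm of the Chebyshev coefficients of each part is at most twice that of the original. Recursion ends with $O(D)$ constants of modulus $D^{O(1)}$, each multiplying a product of Chebyshev polynomials.

Round these constants to dyadic numbers with $O(\log(D/\eta))$ bits, for a total error of at most $\eta/4$. A dyadic number has an expression of length linear in its number of bits. The recurrence $T_{2i}=2T_iT_i-1$ gives $T_{2^l}$ length $O(2^l)$. The total length is $O(D\log(D/\eta))$. ∎

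In particular, suppose two sets differ by at least $\gamma$ in one fixed input coordinate. They can be separated at cost $O(\gamma^{-1}\log(1/\gamma))$. Apply the lemma with window $\gamma/3$ and $\eta=1/3$ to the indicator of the $\gamma/2$-neighborhood of the first set's projection.

### D.2 From phases to an expectation

**Lemma 9 (Readout).** *Suppose $u$ has price $K$ on $Y$ and $|u|\le\mu\le1$ there. For integers $j\ge2m\ge0$, there is an expression $Z$ of length at most $C^{m+1}Kw(j)$ with $|Z-u|\le C2^{-j}$ on $Y$. It is also a QSFN of scale at most $\mu+5\cdot2^{-m}$.*

*Proof.* For $0\le i\le j$ and each residue $r$ modulo 8, separate the subsets $\{|2^iu-r|_8\le1/2\}$ and $\{|2^iu-r|_8\ge1\}$ of $Y$. Reduce the error to $\eta_i=4^{i-j}/3$. By Lemmas 4 and 6, the cost is $C(j-i+1)^CKw(i)$.

Fix $x\in Y$. Run these eight tests independently, and let $r_i$ be the first accepting residue, or zero if none accepts. Let $N_i$ be an integer congruent to $r_i$ that is nearest to $2^iu(x)$. Always $|N_i-2^iu|\le4$. Call $r_i$ *valid* if $|N_i-2^iu|<1$. This holds with probability at least $1-8\eta_i$.

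Let $D_i\in\{-4,\dots,3\}$ be congruent to $r_i-2r_{i-1}$. When both residues are valid, $D_i=N_i-2N_{i-1}$. Therefore

$$\mathbb ED_i=\mathbb EN_i-2\,\mathbb EN_{i-1}+O(4^{i-j}).$$

When $r_0,\dots,r_m$ are all valid, they determine $N_m$, since $|N_0|<2$ and $N_i=2N_{i-1}+D_i$. Thus there is a function $H(r_0,\dots,r_m)$, with values in $2^{-m}\mathbb Z$ and bounded by $\mu+2^{-m}$, that equals $2^{-m}N_m$ on this event. As $j\ge2m$, we get $\mathbb EH=2^{-m}\mathbb EN_m+O(2^{-j})$.

Set

$$Z=\mathbb EH+\sum_{i=m+1}^j2^{-i}\,\mathbb ED_i.$$

The expectations telescope, giving $Z=2^{-j}\mathbb EN_j+O(2^{-j})=u+O(2^{-j})$.

Each $\mathbb ED_i$ is computed by a selector tree on sixteen tests, with constants at its leaves. Likewise, $\mathbb EH$ is computed by a selector tree on $8(m+1)$ tests. Different trees use separate copies of the tests, which does not affect their expectations.

Equation 5 gives $\sum_{i\le j}(j-i+1)^Cw(i)=O(w(j))$. The dyadic weights have total length $O(j^2)$. These bounds give the stated length. The scale is at most $\mu+2^{-m}+4\sum_{i>m}2^{-i}$. ∎

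### D.3 Interpolation

Delete unused variables, so that $d\le C^L$. Now put $q=\lceil s_0\rceil-1$. The graph defines $f$ on all of $\mathbb R^d$. There is $A\le C^L$ such that $f$ is $A$-Lipschitz and its degree-$q$ Taylor polynomial $\pi_{x_0}$ satisfies

$$|f(x)-\pi_{x_0}(x)|\le A|x-x_0|^{s_0}. \tag{16}$$

To prove this, fix a direction $v$ with $|v|\le1$. For a node $u$ of depth at most $\ell$, consider $t\mapsto u(x_0+C_1^{-\ell}tv)$. We claim that its derivatives of orders $1,\dots,q$ are bounded by one, as is the $(s_0-q)$-Hölder seminorm of its $q$th derivative. This holds for inputs. If it holds for the children, the chain rule bounds the same quantities for their parent by a constant $C_1$, because all gates have $C^{s_0}$ norm $O(B)$. Rescaling $t$ by $C_1^{-1}$ restores the bound one. Taylor's theorem on lines now gives both assertions.

For $h>0$ and $|x-\bar x|\le h$, put $y=(x-\bar x)/h$. Let $\Delta_h^\beta$ denote mixed forward differences. Newton interpolation reproduces polynomials of total degree at most $q$. Its coefficients on the sampled values have absolute sum at most $C(d+1)^q$. Equation 16 therefore gives

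$$\Big|f(x)-\sum_{|\beta|\le q}\Delta_h^\beta f(\bar x)\prod_t\binom{y_t}{\beta_t}\Big|\le C^Lh^{s_0}. \tag{17}$$

Moreover, $|\Delta_h^\beta f|\le2^qAh$ when $\beta\ne0$.

### D.4 A formula for one grid

Choose $m=O(L)$ so that $(d+1)^q2^{-m}$ is a sufficiently small constant multiple of $\delta$. Let $n\ge2m$ be the least integer for which $h=2^{-n}$ satisfies

$$2^qAh\le2^{-m},\qquad C_2^Lh^{s_0}\le\epsilon/2.$$

Here $C_2\ge1$ is large enough to cover the error constants below, none of which depends on $n$. Use this $n$ in Equation 3, and put $j=\lceil s_0n\rceil$. Then

$$w(j)\le C2^{\alpha s_0n}\le C^L\epsilon^{-\alpha},\qquad \log(1/\epsilon)\le s_0n. \tag{18}$$

Let $\kappa=1/(4(d+1))$. For $\sigma\in\{0,1/(d+1),\dots,d/(d+1)\}$, define

$$\bar x_t=h\lfloor x_t/h+\sigma\rfloor,\qquad Y_\sigma=\{x\in X:\operatorname{dist}(x_t/h+\sigma,\mathbb Z)\ge\kappa\text{ for all }t\}.$$

We have $\bar x\in X$ and $|x-\bar x|\le h$.

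**Values on the grid.** Suppose $x,x'\in Y_\sigma$ and $|2^i(\bar x_t-\bar x_t')|_8\ge1$. Then

$$|x_t-x_t'|\ge\max\{2^{-i}-h,\ 2\kappa h\}\ge\kappa2^{-\min\{i,n\}}.$$

Lemma 8, Equation 5, and $b>1$ show that $\bar x_t$ has price $C(d+1)^2$ on $Y_\sigma$. Induction on depth with Theorem 1 gives $f(\bar x)$ price $C^L$. This induction is unaffected by shared nodes.

The same argument applies to $f(\bar x+h\nu)$ for any multi-index $\nu$, since translating the input arguments of a gate preserves its norm. Each difference $\Delta_h^\beta f(\bar x)$ is a signed sum of at most $2^q$ such functions. Lemmas 5 and 6 give it price $C^L$ as well.

Lemma 9 now supplies formulas $Z_\beta$ of length $C^Lw(j)$ that approximate $\Delta_h^\beta f(\bar x)$ within $C2^{-j}$ on $Y_\sigma$. The scale of $Z_0$ is at most $\|f\|_\infty+5\cdot2^{-m}$. Every other $Z_\beta$ has scale at most $6\cdot2^{-m}$.

**Position within a cell.** Apply Lemma 8 to $\psi(x_t)=(1+\bar x_t)/2$, with window $\kappa h/2$ and error $2^{-n-j-2}$. For the resulting polynomial $p$, put

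$$\tilde y_t=(x_t-2p(x_t)+1)/h.$$

Then $|\tilde y_t|\le2$ on all of $[-1,1]$, and $|\tilde y_t-y_t|\le2^{-j}$ on $Y_\sigma$.

For $1\le l\le q$, let $\chi_l(x_t)$ be $\binom{\tilde y_t}{l}$ with the constant $1/l!$ rounded to $j$ bits. This is a univariate polynomial bounded by a constant. Its length is at most $C^L2^n(n+1)^2\le C^Lw(j)$, again because $b>1$.

Define

$$P_\sigma=\sum_{|\beta|\le q}Z_\beta\prod_{t:\beta_t>0}\chi_{\beta_t}(x_t).$$

There are at most $(d+1)^q$ terms, each with at most $q$ factors $\chi$. Thus $P_\sigma$ has length $C^Lw(j)$ and scale at most

$$\|f\|_\infty+C(d+1)^q2^{-m}\le\|f\|_\infty+\delta.$$

By Equation 17 and the choice of $C_2$, its error on $Y_\sigma$ is at most $C_2^Lh^{s_0}\le\epsilon/2$.

### D.5 Selecting a grid

For each $x$ and $t$, at most one offset has $\operatorname{dist}(x_t/h+\sigma,\mathbb Z)<2\kappa$. Among the $d+1$ offsets, one therefore has all these distances at least $2\kappa$.

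Let $\varphi_\sigma$ separate the points where all these distances are at least $2\kappa$ from $X\setminus Y_\sigma$. To construct it, cover the latter set according to the offending coordinate. Each part differs from the first set by at least $\kappa h$ in that coordinate, so Lemmas 8 and 4 apply. Reduce the error to $\eta=\epsilon/(6(d+2))$. By Equation 18, the cost is at most $C^L2^n(n+1)^C\le C^Lw(j)$.

Enumerate the offsets as $0,\dots,d$, and set

$$F=\operatorname{Sel}\big(\varphi_0;P_0,\operatorname{Sel}(\varphi_1;P_1,\dots,\operatorname{Sel}(\varphi_d;P_d,0)\dots)\big).$$

At each $x$, this is a convex combination of the $P_\sigma(x)$ and zero. An offset with $x\notin Y_\sigma$ has weight at most $\eta$, and so does the final zero. Since $|P_\sigma|\le2$ and $|f|\le1$,

$$|F(x)-f(x)|\le\epsilon/2+3(d+2)\eta=\epsilon.$$

Selectors preserve the common scale bound $\|f\|_\infty+\delta$. The expression has length $C^Lw(j)\le C^L\epsilon^{-\alpha}$.

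The construction uses only bounded univariate leaves, selectors, products, and signed sums. The degree of each leaf is at most its expression length. Its QSFN size is therefore at most a constant times its length. This proves Theorem 2. ∎

## E Proof of the Lower Bounds

We use the standard packing of Kolmogorov & Tikhomirov (1959). Place $N=\lfloor c_1\epsilon^{-1/s}\rfloor^k$ disjoint rescaled copies of a smooth bump in $[-1,1]^k$, each of height $2\epsilon$, and choose their signs independently. For small $c_1$ and $\epsilon$, this gives $2^N$ gates of type $(k,s)$ at mutual distance $4\epsilon$. Any variables beyond $x_1,\dots,x_k$ in an approximant can be set to $1/2$.

**Expressions.** Prefix notation shows that there are at most $(k+5)^S$ expressions of length at most $S$. Each approximates at most one packing function within $\epsilon$. Some function therefore requires $S\ge N/\log(k+5)$, proving part 1.

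**Real parameters.** Suppose every packing function has an approximant as in part 2 with total leaf degree at most $Q$, where $Q\ge1$. Absorb constant subtrees into their parents, and unary rules into their children. These operations preserve boundedness and multiaffinity and do not increase degrees. The resulting tree has $O(Q)$ nodes.

There are at most $C^Q$ choices of tree shape, leaf coordinates, and leaf degrees. Each choice has $O(Q)$ real parameters:

- the corner values of the rules, in $[-1,1]$;
- the Chebyshev coefficients of the leaves, in $[-2,2]$;
- the scale, in $[0,1/\epsilon]$.

A bounded multiaffine rule is 1-Lipschitz in each input, and its value is a convex combination of its corner values. Consider two formulas with the same discrete data whose parameters differ by at most $\zeta$. Their outputs differ by at most $CQ\zeta/\epsilon$.

Divide the parameter ranges into cells of side $\zeta=\epsilon^2/(CQ)$. Two formulas in one cell differ by at most $\epsilon$, so they cannot approximate different packing functions. Hence

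$$(CQ/\epsilon)^{CQ}\ge2^N.$$

Either $Q\ge N$, or $\log(CQ/\epsilon)=O(\log(1/\epsilon))$. In both cases $Q\ge cN/\log(1/\epsilon)$, proving part 2.

**Gate-by-gate compilation.** Let $Q_0$ be the lower bound in part 2. Each compiled bottom gate has total leaf degree at least $Q_0$. Each higher gate consumes at least $Q_0$ copies of formulas from the preceding level. Induction gives total leaf degree at least $Q_0^L$, proving part 3. ∎
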